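# ON STABLE CORRECTION OF MINIMIZING SEQUENCES AND UNIFORM CONVEXITY IN SPACES OF NONTRIVIAL TYPE

Claude

*Autonomous unpublished manuscript*

*MATHEMATICS*

## Abstract

A real Banach space of nontrivial type is an absolute uniform neighborhood retract if and only if it carries a continuous uniformly convex functional, that is, if and only if it is superreflexive. This is a converse to a theorem of Lindenstrauss (1964), and the hypothesis on type cannot be omitted. We also show that an arbitrary real Banach space is superreflexive if and only if all its closed subspaces are such retracts, and if and only if it has nontrivial type and finite metric Markov cotype.

---

**1°.** Consider a nonempty set $Q$ in a metric space $(M,d)$. Write $\rho(z,Q)$ for the distance from $z$ to $Q$, and put $Q_t=\{z\in M:\rho(z,Q)<t\}$. Levitin and Polyak ($^1$) call $z^n$ a generalized minimizing sequence for $f$ on $Q$ when $\rho(z^n,Q)\to0$ and $f(z^n)\to\inf_Q f$.

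By a **stable correction** for $Q$ in $M$ we mean a uniformly continuous map $r:Q_t\to Q$, for some $t>0$, such that $r(x)=x$ on $Q$. If $f$ is uniformly continuous, such a map turns every generalized minimizing sequence into an ordinary one. Moreover, vanishing errors in $z^n$ cause vanishing errors in $r(z^n)$. If $Q$ has a stable correction in every metric space containing it isometrically, it is called an **absolute uniform neighborhood retract** (a.u.n.r.).

All Banach spaces below are real. The regularization method of ($^1$) uses a **uniformly convex** functional $g$, that is, one for which

$$g\Big(\frac{x+y}2\Big)\le\frac12g(x)+\frac12g(y)-\delta(\|x-y\|), \tag{1}$$

where $\delta$ is nondecreasing and $\delta(\tau)>0$ for $\tau>0$. A continuous functional of this kind exists on a Banach space $E$ exactly when $E$ is superreflexive ($^2$), that is, when every Banach space finitely representable in $E$ is reflexive. By Pisier's theorem ($^3$) one may then take

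$$g(x)=|x|^q,\qquad \delta(\tau)=\kappa\tau^q, \tag{2}$$

where $q\ge2$, $\kappa>0$, and $|\cdot|\le\|\cdot\|$ is an equivalent norm.

It goes back to Lindenstrauss ($^4$) that uniform convexity yields stable corrections; see also ($^5$), Ch. 1. We ask whether the converse holds: does a stable correction, however constructed, force a uniformly convex functional to exist? Some restriction is needed, since $c_0$, $\ell_\infty$ and $C[0,1]$ are even absolute Lipschitz retracts ($^{4,5}$). These spaces contain almost isometric copies of all the spaces $\ell_1^m$. We show that every exception must contain such copies.

Put

$$\beta_m=\beta_m(E)=\frac1m\ \sup_{\|w_1\|,\dots,\|w_m\|\le1}\ \min_{\varepsilon_i=\pm1}\Big\|\sum_{i=1}^m\varepsilon_iw_i\Big\|.$$

The space $E$ is **B-convex** if $\beta_m\to0$. This is equivalent to nontrivial Rademacher type, and it fails exactly when $E$ contains almost isometric copies of all $\ell_1^m$ (($^6$), Ch. 13). Superreflexive spaces are B-convex. There are also nonreflexive B-convex spaces, even of type 2 ($^{7,8}$).

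**Theorem 1.** *For a B-convex Banach space $E$ the following are equivalent:*

*a) $E$ carries a continuous uniformly convex functional;*

*b) every nonempty closed convex set $Q\subset E$ is an a.u.n.r.;*

*c) $E$ is an a.u.n.r.;*

*d) for some compact Hausdorff space $\Omega$, some subspace of $C(\Omega)$ isomorphic to $E$ has a stable correction in $C(\Omega)$.*

For example, no copy of James's nonreflexive space of type 2 in $C[0,1]$ has a stable correction.

**Remark 1.** The new implication is d) ⇒ a). The known implication a) ⇒ b) can be realized by an explicit extremum problem. With $g$ as in (2), let $r(z)$ be the minimum point on $Q$ of

$$\Phi_z(x)=\sup_{y\in Q}\big\{g(x-y)-(2d(z,y))^q\big\}. \tag{3}$$

We check in 4° that $r$ is defined on all of $M$ and that

$$d(r(z),z)\le K\rho(z,Q),\qquad \|r(z)-r(z')\|\le K(t)\,d(z,z')^{1/q}. \tag{4}$$

The second inequality holds for every $t>0$ and all $z,z'\in Q_t$ with $d(z,z')\le1$.

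The hypothesis of B-convexity disappears if all subspaces are considered.

**Theorem 2.** *A Banach space is superreflexive if and only if each of its closed subspaces is an a.u.n.r.*

Both theorems rest on a statement about finite sets of points. We say that $E$ admits **$(k,R,\theta)$-smoothing** if the following holds. Let $D>0$, and let $x$ map the vertices of a finite graph into $E$, with $\|x(u)-x(v)\|\le D$ whenever $u$ and $v$ are joined by a path of at most $k$ edges. Then there is a map $y$ of the vertices into $E$ such that

$$\|y(v)-x(v)\|\le RD\ \text{ for all } v,\qquad \|y(u)-y(v)\|\le\theta D\ \text{ for adjacent } u,v.$$

By homogeneity it suffices to check this for one value of $D$.

**Theorem 3.** *If a B-convex Banach space admits $(k,R,\theta)$-smoothing for some integer $k\ge1$, some $R<\infty$ and some $\theta\in(0,1)$, then it is superreflexive.*

Every space admits $(1,0,1)$-smoothing, so the restriction on $\theta$ cannot be weakened.

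**Remark 2.** Particular spaces in which uniformly continuous lifting or extension fails were found by Kalton ($^9$) and Naor ($^{10}$). The earlier result closest in spirit is Kalton's theorem ($^{11}$) that a B-convex space whose ball embeds uniformly into a reflexive space is reflexive. Like that work, we apply Ramsey's theorem to interlacing finite sets. We also use the subadditive norms of Brunel and Sucheston ($^{12}$), which were applied to metric problems in ($^{13}$).

**Remark 3.** The neighborhoods in c) and d) are unbounded. We assert no converse for retractions onto the unit ball alone. Nor does the proof determine the exponent $q$ in (2) from the modulus of continuity of a correction.

**2°.** We give three applications of these results. Theorems 1–3 and (4) are proved in 3° and 4°.

**2.1.** Suppose that the admissible set is known only approximately in the Hausdorff metric $h$. In infinite dimensions no choice of a point from every bounded closed convex set is uniformly continuous ($^{14}$). We therefore keep to the class $\mathcal P$ of convex polytopes of diameter at most 1, located anywhere in $E$. We also allow the chosen point to violate the constraints by any bounded amount.

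**Theorem 4.** *Let $E$ be B-convex and not superreflexive. Let $S:\mathcal P\to E$ be any map with $\sup_Q\rho(S(Q),Q)<\infty$. Then for every $\eta\in(0,1)$ there are $Q,Q'\in\mathcal P$ with*

$$h(Q,Q')\le\eta,\qquad \|S(Q)-S(Q')\|>1-\eta.$$

An arbitrary choice $S(Q)\in Q$ gives $\|S(Q)-S(Q')\|\le1+h(Q,Q')$. Thus, in the worst case and as $\eta\to0$, no method in such a space is more stable than an arbitrary choice.

Neither hypothesis can be dropped. In a superreflexive space, (4) with $M=(\mathcal P,h)$ and with $E$ identified with the one-point sets gives a Hölder map $S$. In $C(\Omega)$ the pointwise maximum of the functions in $Q$ gives a Lipschitz one.

**Proof.** Suppose that the conclusion fails for some $\eta$, and take an integer $k\ge1/\eta$. Let $x$ be a map on a finite graph with $\|x(u)-x(v)\|\le1$ at graph distance at most $2k$. Let $C_l(v)$ be the convex hull of the points $x(u)$ with $u$ within $l$ edges of $v$. Put

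$$Q(v)=\frac1k\sum_{l=0}^{k-1}C_l(v).$$

Then $x(v)\in Q(v)\in\mathcal P$. For adjacent $u,v$ we have $C_l(u)\subset C_{l+1}(v)$, so $Q(u)\subset k^{-1}\sum_{l=1}^kC_l(v)$. Replacing the summand from $C_k(v)$ by $x(v)$ moves a point of this set into $Q(v)$, and displaces it by at most $1/k$. By symmetry, $h(Q(u),Q(v))\le1/k$.

Hence $y(v)=S(Q(v))$ provides $(2k,R,1-\eta)$-smoothing, with $R=1+\sup_Q\rho(S(Q),Q)$. This contradicts Theorem 3. ∎

**2.2.** Let the constraint be $Az=b$, where $A:Z\to Y$ is a bounded linear surjection of Banach spaces. By the Bartle–Graves theorem a solution $z=s(b)$ can always be chosen to depend continuously on $b$.

**Theorem 5.** *If $\ker A$ is superreflexive, then $A$ has a right inverse that is uniformly continuous on bounded sets. If $Z=C(\Omega)$ and $\ker A$ is B-convex but not superreflexive, then no right inverse of $A$ is uniformly continuous on any ball of positive radius.*

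The first assertion is known ($^{5,9}$) and is included for comparison.

**Proof.** For $Q=\ker A$ and $M=Z$, formula (3) gives $r(z+x)=r(z)+x$ for $x\in\ker A$. Thus $s(Az)=z-r(z)$ is a well-defined right inverse. It is uniformly continuous on bounded sets by (4) and the open mapping theorem.

If a right inverse $s$ is uniformly continuous on a ball with center $b_0$, then $z\mapsto z-s(b_0+Az)+s(b_0)$ is a stable correction for $\ker A$. Theorem 1 now gives the second assertion. ∎

**2.3.** The following notion comes from Ball's work on Lipschitz extension ($^{15}$); we use the form given by Mendel and Naor ($^{16}$). The space $E$ has **finite metric Markov cotype** if there are $q\ge1$ and $K>0$ with this property. For every integer $k\ge1$, every finite stochastic matrix $P=(p_{uv})$ reversible with respect to a probability vector $\pi$, and all $x_v\in E$, there are $y_v\in E$ such that

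$$\sum_v\pi_v\|x_v-y_v\|^q+k\sum_{u,v}\pi_up_{uv}\|y_u-y_v\|^q\le\frac{K^q}k\sum_{l=1}^k\sum_{u,v}\pi_u(P^l)_{uv}\|x_u-x_v\|^q. \tag{5}$$

Superreflexive spaces have this property, while a certain subspace of $\ell_1$ does not ($^{16}$). For the companion notion, the recent preprint ($^{17}$) shows that nontrivial Markov type forces superreflexivity.

**Theorem 6.** *A Banach space is superreflexive if and only if it is B-convex and has finite metric Markov cotype.*

**Proof.** Only sufficiency is new. Let $x$ be a map on a finite graph with $\|x_u-x_v\|\le1$ at graph distance at most $k$. Give the vertices weights $\alpha_v\ge0$ and the unordered edges weights $w_{uv}\ge0$, of total sum 1. Define a reversible chain by

$$\pi_v=\alpha_v+\tfrac12\sum_uw_{uv},\qquad \pi_vp_{vv}=\alpha_v,\qquad \pi_up_{uv}=\tfrac12w_{uv}\quad(u\ne v).$$

States with $\pi_v=0$ are made absorbing. The chain moves only along edges, so (5) gives a map $y$ with

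$$\sum_v\alpha_v\|x_v-y_v\|^q+k\sum_{\{u,v\}}w_{uv}\|y_u-y_v\|^q\le K^q. \tag{6}$$

Consider the vectors, indexed by vertices and edges, that dominate $(\|x_v-y_v\|^q;\ k\|y_u-y_v\|^q)$ coordinatewise for some $y$. They form a convex set. This set contains a vector with all coordinates less than $(2K)^q$, since otherwise the separation theorem would give weights for which (6) is impossible. Thus $E$ admits $(k,2K,2Kk^{-1/q})$-smoothing, and Theorem 3 applies for large $k$. ∎

**3°.** We turn to the main argument. Its idea is that smoothing replaces an arithmetic progression by a vector which remembers the step of the progression but forgets its starting point. The count of terms in an interval then depends essentially only on the integer part of the length of the interval, so it must jump somewhere. By distorting the line we place this jump independently for $m$ vectors, and these vectors span a copy of $\ell_1^m$.

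We use the theorem of Brunel and Sucheston ($^{12}$); see ($^{13}$), §2.1, for this formulation. *If $E$ is not superreflexive, there is a norm on the finitely supported real sequences such that the resulting space is finitely representable in $E$, the norm is unchanged by inserting zeros, and it does not increase when two neighboring terms are replaced by their sum.*

**Proof of Theorem 3.** Suppose that $E$ satisfies the hypotheses and is not superreflexive.

Smoothing can be iterated. If $E$ admits both $(k,R,\theta)$- and $(k',R',\theta')$-smoothing, apply the first to the graph joining vertices at distance at most $k'$, and then the second to the original graph. This gives $(kk',R+\theta R',\theta\theta')$-smoothing. Hence $E$ admits $(k^l,R/(1-\theta),\theta^l)$-smoothing for every $l$.

Changing notation, we have a fixed $R\ge1$ such that every $\theta>0$ is available with a suitable $k$. Choose integers $L\ge4$ and $m$, and then $\theta$, so that

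$$\beta_L\le\frac1{64R},\qquad \beta_m<\frac1L,\qquad \theta=\frac1{2L}. \tag{7}$$

Fix $k$ for which $E$ admits $(k,R,\theta)$-smoothing.

**3.1.** Let $V$ be the vector space with basis $e_u$, $u\in\mathbb R$. For $u_1<u_2<\dots$, give $\sum\lambda_ie_{u_i}$ the Brunel–Sucheston norm of the sequence $(\lambda_i)$, normalized so that $\|e_u\|=1$. Then $V$ is finitely representable in $E$, and $\beta_l(V)\le\beta_l$ for all $l$.

A nondecreasing map $\gamma$ of the line acts on $V$ by $\gamma e_u=e_{\gamma(u)}$. This action does not increase the norm, and it preserves the norm if $\gamma$ is strictly increasing. In particular, deleting a block of consecutive terms with zero sum does not increase the norm.

Put $a_n=\|\sum_{i=1}^n(e_{2i-1}-e_{2i})\|$. This sequence is nondecreasing. We claim that

$$a_n\to\infty,\qquad a_{Ln}\le2\beta_LLa_n. \tag{8}$$

If $a_n\le a$ for all $n$, then

$$a_1\max|\lambda_i|\le\Big\|\sum\lambda_i(e_{2i-1}-e_{2i})\Big\|\le2a\max|\lambda_i|.$$

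Since $\ell_\infty^{2^l}$ contains $\ell_1^l$ isometrically, this gives $\beta_l\ge a_1/(2a)$ for all $l$, contrary to B-convexity.

For the second assertion, split the sum defining $a_{Ln}$ into $L$ consecutive blocks of norm $a_n$. Some signed sum of the blocks has norm at most $\beta_LLa_n$. By deletion, the same bound holds for the sum of the blocks with a plus sign, and for the sum of those with a minus sign. Adding these two sums proves (8).

For each $n$ fix a functional $c_n$ of norm 1 on the span of $e_1,\dots,e_{2n}$ with $c_n(\sum_{i=1}^n(e_{2i-1}-e_{2i}))=a_n$. For a set $P\subset\mathbb R$ of $2n$ points, put

$$\nu_P(u)=\max\{1,\ \#(P\cap(-\infty,u])\},\qquad \psi_P(v)=c_n(\nu_Pv)\quad(v\in V).$$

The map $\nu_P$ is nondecreasing, so $\|\psi_P\|\le1$. Also $\psi_{\gamma P}(\gamma v)=\psi_P(v)$ for every increasing homeomorphism $\gamma$ of the line.

**3.2.** The integer $n$ will be fixed at the end of this step. For $s<t<s+L$ put

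$$P(s,t)=\{s+iL,\ t+iL:\ 0\le i<n\},$$

and let

$$P_j=P\big(\tfrac14,\,j+\tfrac12\big)\quad(0\le j<L),\qquad \mu=\sum_{i=0}^{Ln-1}e_i.$$

For $1\le j<L$, the maps $\nu_{P_j}$ and $\nu_{P_{j-1}}$ agree at all integers except $j+iL$, $0\le i<n$. There they equal $2i+1$ and $2i+2$, respectively. Therefore

$$\psi_{P_j}(\mu)-\psi_{P_{j-1}}(\mu)=a_n. \tag{9}$$

Let $\Gamma_1\subset\Gamma_L$ be the groups of increasing homeomorphisms of the line that commute with translation by 1 and by $L$, respectively. For $\gamma\in\Gamma_L$ we have $\gamma P(s,t)=P(\gamma s,\gamma t)$.

If $t-s$ and $t'-s'$ lie in the same interval $(j,j+1)$ with $j$ an integer, then some $\sigma\in\Gamma_1$ sends $s,t$ to $s',t'$. Indeed, send $s,\ t-j,\ s+1$ to $s',\ t'-j,\ s'+1$, interpolate linearly, and extend by $\sigma(u+1)=\sigma(u)+1$.

Choose distinct points $s_A\in(0,1)$, one for each subset $A\subset\{1,\dots,m\}$. For $1\le i\le m$ choose an increasing homeomorphism $\chi_i$ of $[0,1]$ such that

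$$\chi_i(s_A)>s_A\ \text{ if } i\in A,\qquad \chi_i(s_A)<s_A\ \text{ if } i\notin A.$$

A small piecewise linear perturbation of the identity will do. For $1\le j<L$, define $\varphi_{ij}\in\Gamma_L$ by $\varphi_{ij}(j+u)=j+\chi_i(u)$ for $0\le u\le1$, and as the identity on the rest of $[0,L]$. It fixes all integers, so $\varphi_{ij}\mu=\mu$.

Put $P_{A,j}=P(s_A,s_A+j)$. The position of this set relative to the integers does not depend on $A$. Consequently

$$\psi_{P_{A,j}}(\mu)\ \text{ does not depend on } A. \tag{10}$$

The map $\varphi_{ij}$ sends the pair $s_A,\ s_A+j$ to the pair $s_A,\ j+\chi_i(s_A)$. The difference of the latter points lies in $(j,j+1)$ if $i\in A$, and in $(j-1,j)$ otherwise. Hence there are maps $\sigma_{ijA}\in\Gamma_1$, independent of $n$, such that

$$\sigma_{ijA}\,\varphi_{ij}\,P_{A,j}=\begin{cases}P_j,& i\in A,\\ P_{j-1},& i\notin A.\end{cases} \tag{11}$$

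Let $\Sigma$ be the finite set consisting of these maps, their inverses and the identity.

Let $\tau$ be a product of at most $k$ elements of $\Sigma$, and let $p=\lfloor\tau(0)\rfloor$. Then $\tau\mu=\sum_{i=0}^{Ln-1}e_{\tau(0)+i}$. Its distance from $\sum_{i=0}^{Ln-1}e_{p+i}$ is either 0 or $a_{Ln}$, and the latter vector is within $2|p|$ of $\mu$. There are finitely many such $\tau$, and they do not depend on $n$. By (8) we can now fix $n$ so large that

$$\|\tau\mu-\mu\|\le2a_{Ln}\quad\text{for all these }\tau. \tag{12}$$

Set $D=4a_{Ln}$. From (7) and (8),

$$RD\le\frac{La_n}8,\qquad \theta D\le\frac{a_n}{16}. \tag{13}$$

**3.3.** Define finite sets

$$F_0=\{0,\dots,Ln-1\},\qquad F_{l+1}=\bigcup_{\sigma\in\Sigma}\sigma F_l,\qquad F=F_k.$$

Let $N$ be a large integer, to be specified in 3.4. Form a graph whose vertices are the subsets $B\subset\{1,\dots,N\}$ with $\#B=\#F$. Join distinct $B,B'$ if $B=\gamma F$ and $B'=\gamma\sigma F$ for some increasing homeomorphism $\gamma$ and some $\sigma\in\Sigma$. This relation is symmetric because $\Sigma=\Sigma^{-1}$.

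Let $\gamma_B:F\to B$ be the increasing bijection. Along an edge, $\gamma_{B'}=\gamma_B\sigma$ on $F_{k-1}$. By induction, along a path $B_0,\dots,B_l$ with $l\le k$,

$$\gamma_{B_l}=\gamma_{B_0}\sigma_1\cdots\sigma_l\quad\text{on } F_{k-l}\supset F_0.$$

Thus (12) gives $\|\gamma_{B_l}\mu-\gamma_{B_0}\mu\|\le2a_{Ln}$.

Choose a linear map $T$ from $V_N=\operatorname{span}\{e_1,\dots,e_N\}$ into $E$ with $\|v\|\le\|Tv\|\le2\|v\|$. Smoothing applies to $x(B)=T\gamma_B\mu$ with the value $D$ fixed above. We obtain points $y(B)\in E$ such that

$$\|y(B)-T\gamma_B\mu\|\le RD,\qquad \|y(B)-y(B')\|\le\theta D\ \text{ on edges}. \tag{14}$$

For each $2n$-point set $P\subset\{1,\dots,N\}$, the Hahn–Banach theorem gives $\xi(P)\in E^*$ with $\|\xi(P)\|\le1$ and $\langle\xi(P),Tv\rangle=\psi_P(v)$ on $V_N$.

**3.4.** Let $G\subset\mathbb R$ be the union of all the sets $P_j$, $P_{A,j}$, $\varphi_{ij}^{-1}F$ and $\sigma F$ $(\sigma\in\Sigma)$. It is finite and does not depend on $N$.

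Call two pairs $(P,B)$ and $(P',B')$ *similar* if one increasing homeomorphism carries $P$ onto $P'$ and $B$ onto $B'$. For $\#P=2n$ and $\#B=\#F$ there are finitely many similarity classes. Within a class the union $P\cup B$ has a fixed size and determines the pair.

Color each pair in $\{1,\dots,N\}$ by the integer part of $\langle\xi(P),y(B)\rangle/(\theta D)$. Since $\|y(B)\|\le RD+2Ln$, the number of colors is bounded independently of $N$. Apply the finite Ramsey theorem once for each similarity class. If $N$ is large enough, we obtain $G'\subset\{1,\dots,N\}$ with $\#G'=\#G$ in which similar pairs have the same color.

Take an increasing homeomorphism $\iota$ with $\iota G=G'$. For $P,B\subset G$ write

$$\bar\xi(P)=\xi(\iota P),\qquad \bar y(B)=y(\iota B),\qquad x_0=T\iota\mu.$$

Then $\langle\bar\xi(P),x_0\rangle=\psi_P(\mu)$. By (14) and the equality $\varphi_{ij}\mu=\mu$,

$$\|\bar y(F)-x_0\|\le RD,\qquad \|\bar y(\varphi_{ij}^{-1}F)-x_0\|\le RD, \tag{15}$$

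$$\|\bar y(\sigma F)-\bar y(F)\|\le\theta D\qquad(\sigma\in\Sigma). \tag{16}$$

For similar pairs in $G$ we also have

$$|\langle\bar\xi(P),\bar y(B)\rangle-\langle\bar\xi(P'),\bar y(B')\rangle|\le\theta D. \tag{17}$$

**3.5.** Put $b_j=\langle\bar\xi(P_j),\bar y(F)\rangle$. By (9), (15) and (13),

$$b_{L-1}-b_0\ge(L-1)a_n-2RD\ge\frac{La_n}2.$$

Fix $j\in\{1,\dots,L-1\}$ with $b_j-b_{j-1}\ge a_n/2$, and let

$$w_i=\bar y(\varphi_{ij}^{-1}F)-x_0,\qquad i=1,\dots,m.$$

By (15) and (13), $\|w_i\|\le La_n/8$.

According to (11), the map $\sigma_{ijA}\varphi_{ij}$ carries the pair $(P_{A,j},\varphi_{ij}^{-1}F)$ onto $(P_{j'},\sigma_{ijA}F)$. Here $j'=j$ if $i\in A$, and $j'=j-1$ otherwise. Hence (17), (16) and (13) give

$$\big|\langle\bar\xi(P_{A,j}),\bar y(\varphi_{ij}^{-1}F)\rangle-b_{j'}\big|\le2\theta D\le\frac{a_n}8. \tag{18}$$

Let $\varepsilon_1,\dots,\varepsilon_m$ be arbitrary signs. Put $A=\{i:\varepsilon_i=1\}$, let $A'$ be its complement, and set

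$$\zeta=\bar\xi(P_{A,j})-\bar\xi(P_{A',j}).$$

Then $\|\zeta\|\le2$, and $\langle\zeta,x_0\rangle=0$ by (10). By (18), for every $i$,

$$\varepsilon_i\langle\zeta,w_i\rangle\ge b_j-b_{j-1}-\frac{a_n}4\ge\frac{a_n}4.$$

Therefore $\|\sum\varepsilon_iw_i\|\ge ma_n/8$ for all choices of signs. Together with $\|w_i\|\le La_n/8$, this gives $\beta_m\ge1/L$, contrary to (7). ∎

**4°.** It remains to pass from smoothing to corrections.

**Proof of Theorem 1 and of (4).** *a) ⇒ b).* Write $u=d(z,y)$. The expression in braces in (3) is at most

$$(d(x,z)+u)^q-(2u)^q. \tag{19}$$

This is at most $(2d(x,z))^q$, and it tends to $-\infty$ as $u\to\infty$. So for all $x,y_0\in Q$,

$$g(x-y_0)-(2d(z,y_0))^q\le\Phi_z(x)\le(2d(x,z))^q. \tag{20}$$

Thus $\Phi_z$ is finite, convex, lower semicontinuous and coercive on $Q$. It satisfies (1) with $\delta(\tau)=\kappa\tau^q$. As $E$ is reflexive, $\Phi_z$ has a unique minimum point $r(z)$, and

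$$\Phi_z(x)\ge\Phi_z(r(z))+2\kappa\|x-r(z)\|^q\qquad(x\in Q). \tag{21}$$

From $\Phi_z(r(z))\le\Phi_z(y_0)$ and (20) we get $g(r(z)-y_0)\le2(2d(z,y_0))^q$ for every $y_0\in Q$. This proves the first inequality in (4). In particular, $r$ is the identity on $Q$.

Now let $z,z'\in Q_t$ with $d(z,z')\le1$, and let $x$ be $r(z)$ or $r(z')$. The distances from $x$ to $z$ and $z'$ are at most $Kt+1$. Both $\Phi_z(x)$ and $\Phi_{z'}(x)$ are at least $-(2t)^q$. By (19), both suprema may therefore be restricted to $d(z,y)\le K_1(t)$. It follows that

$$|\Phi_z(x)-\Phi_{z'}(x)|\le K_2(t)\,d(z,z').$$

Adding (21) for $z$ at $x=r(z')$ to (21) for $z'$ at $x=r(z)$ gives

$$4\kappa\|r(z)-r(z')\|^q\le2K_2(t)\,d(z,z').$$

This proves (4) and b).

*b) ⇒ c) ⇒ d).* Take $Q=E$, and embed $E$ in the continuous functions on its dual ball with the weak-star topology.

*d) ⇒ a).* B-convexity and superreflexivity are isomorphic invariants, so we may suppose $E\subset C(\Omega)$. Let $r:E_t\to E$ be a stable correction with modulus of continuity $\omega$. Choose $D\in(0,t)$ with $\omega(D)\le1$, and then $k$ with $\omega(D/k)\le D/2$.

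Let $x$ map a finite graph into $E$, with $\|x(u)-x(v)\|\le D$ at graph distance at most $k$. Let $m_l(v)\in C(\Omega)$ be the pointwise maximum of the functions $x(u)$ with $u$ within $l$ edges of $v$. Put

$$z(v)=\frac1k\sum_{l=0}^{k-1}m_l(v).$$

For $l\le k$ we have $x(v)\le m_l(v)\le x(v)+D$, so $\|z(v)-x(v)\|\le D$. For adjacent $u,v$ we have $m_l(u)\le m_{l+1}(v)$, whence

$$z(u)-z(v)\le\frac{m_k(v)-m_0(v)}k\le\frac Dk.$$

By symmetry, $\|z(u)-z(v)\|\le D/k$. Thus $y(v)=r(z(v))$ provides $(k,1/D,1/2)$-smoothing, and Theorem 3 gives a). ∎

**Proof of Theorem 2.** Closed subspaces of a superreflexive space are superreflexive, so necessity follows from Theorem 1. For sufficiency, by the same theorem, it is enough to show that $E$ is B-convex. This step combines averaging over translations, as in ($^4$), with the obstruction to lifting into $\ell_1$ used in ($^9$).

Suppose that $E$ is not B-convex. Let $A_i:\ell_1^{2^i}\to\ell_\infty^i$ be the quotient map sending the basis vectors to the vertices of the cube, and let $X_i=\ker A_i$. Every closed subspace of finite codimension in $E$ fails to be B-convex, and so contains a 2-isomorphic copy of each $X_i$. Mazur's construction then gives a separable closed subspace $X\subset E$ with a finite-dimensional decomposition into such copies. In particular, there are uniformly bounded operators $J_i:X_i\to X$ and $\Pi_i:X\to X_i$ with $\Pi_iJ_i=I$.

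Embed $X$ isometrically in $\ell_\infty$, and let $r$ be a stable correction for it. Extend $J_i$, with the same norm, to an operator from $\ell_1^{2^i}$ to $\ell_\infty$. The maps $r_i=\Pi_irJ_i$ are stable corrections for $X_i$ in $\ell_1^{2^i}$. They have a common radius $t$ and a common modulus of continuity $\omega$. Decreasing $t$, we may assume $\omega(t)<\infty$, so that $\|z-r_i(z)\|\le t+\omega(t)$.

For $b\in\ell_\infty^i$ with $\|b\|<t$, let $s_i(b)$ be the average of $z-r_i(z)$ over the coset $A_i^{-1}b$. The average is taken coordinatewise, with a fixed translation-invariant mean on $X_i$. Then $A_is_i(b)=b$. The cosets of $b$ and $b'$ differ by a translation of norm $\|b-b'\|$, so

$$\|b-b'\|\le\|s_i(b)-s_i(b')\|_1\le\|b-b'\|+\omega(\|b-b'\|). \tag{22}$$

There are arbitrarily large graphs of bounded degree (expanders) on which, for every map into $\ell_1$, the mean distance over all pairs of vertices is at most a fixed constant $K$ times the mean distance over edges ($^{18}$). On such a graph with $i$ vertices put

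$$b_v=\frac t2\Big(1-\frac{\operatorname{dist}(v,\cdot)}k\Big)_+\in\ell_\infty^i.$$

Then $\|b_u-b_v\|\le t/(2k)$ on edges, and $\|b_u-b_v\|=t/2$ when $\operatorname{dist}(u,v)\ge k$. For fixed $k$, the proportion of pairs of the second kind tends to 1 as $i\to\infty$. Applying the expander inequality to $v\mapsto s_i(b_v)$ and using (22), we obtain

$$\frac t2\le K\Big(\frac t{2k}+\omega\Big(\frac t{2k}\Big)\Big).$$

This is false for large $k$. ∎

## CITED LITERATURE

[1] E. S. Levitin, B. T. Polyak, *Dokl. Akad. Nauk SSSR*, **168**, No. 5 (1966).

[2] J. Borwein, A. J. Guirao, P. Hájek, J. Vanderwerff, *Proc. Amer. Math. Soc.*, **137**, 1081 (2009).

[3] G. Pisier, *Israel J. Math.*, **20**, 326 (1975).

[4] J. Lindenstrauss, *Michigan Math. J.*, **11**, 263 (1964).

[5] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Providence, 2000.

[6] J. Diestel, H. Jarchow, A. Tonge, *Absolutely Summing Operators*, Cambridge, 1995.

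[7] R. C. James, *Israel J. Math.*, **30**, 1 (1978).

[8] G. Pisier, Q. Xu, *Lecture Notes in Math.*, **1267**, 185 (1987).

[9] N. J. Kalton, *Collect. Math.*, **55**, 171 (2004).

[10] A. Naor, *C. R. Math. Acad. Sci. Paris*, **353**, 991 (2015).

[11] N. J. Kalton, *Quart. J. Math.*, **58**, 393 (2007).

[12] A. Brunel, L. Sucheston, *Trans. Amer. Math. Soc.*, **204**, 79 (1975).

[13] M. I. Ostrovskii, B. Randrianantoanina, *J. Funct. Anal.*, **273**, 598 (2017); arXiv:1609.06618.

[14] K. Przesławski, D. Yost, *Michigan Math. J.*, **36**, 113 (1989).

[15] K. Ball, *Geom. Funct. Anal.*, **2**, 137 (1992).

[16] M. Mendel, A. Naor, *Anal. Geom. Metr. Spaces*, **1**, 163 (2013).

[17] OpenAI, *Nontrivial Markov Type Forces Superreflexivity*, preprint, github.com/openai/math, 2026.

[18] S. Hoory, N. Linial, A. Wigderson, *Bull. Amer. Math. Soc.*, **43**, 439 (2006).
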